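# Parallel Feature Selection with an Optimal Number of Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. showed that $O(C^{-2}\log N)$ parallel tests identify the relevant features among $N$ whenever the scoring function is $C$-separable. Under the same hypothesis, this paper gives a scheme that needs only $O(\min\{K,C^{-2}\}\log N)$ tests. Here $K$ is an effective number of features determined by the score, and the scheme knows neither $K$ nor $C$. Every score that does not decrease when features are added has $K\le 1/C$. For mutual information, $f$-divergences and optimal-risk scores, the number of tests therefore falls to $O(C^{-1}\log N)$. We prove lower bounds showing that both rates are optimal up to constant factors, over all parallel test designs and all identification algorithms.

## 1 Introduction

*Feature selection* asks for a small set $F$ of $d$ relevant features within a universe of $N$. Most methods repeatedly evaluate a score $s(T)\in[0,1]$ on subsets $T$ of the universe, and these evaluations dominate the cost. Zhou et al. [15] proposed *parallel feature selection* (PFS), in which all subsets are fixed before any score is seen, as in non-adaptive group testing. They call a score *$C$-separable* if exchanging an irrelevant feature for a relevant one always raises it by at least $C$. Their main result, Theorem 2.2 of [15], recovers $F$ with probability $1-\delta$ from

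$$t\ \ge\ \frac{32}{C^2}\,\log\frac{d(N-d)}{\delta}\tag{1}$$

independent random tests, at the best choice of test density. For $d\le N/2$, making $d$ exchanges shows that $C\le 1/d$. Hence (1) is always at least quadratic in $d$, whereas randomized group testing needs only $O(d\log N)$ tests.

The later guarantees we know of for general scores keep the quadratic dependence on the gap. Mukherjee et al. [11] adapt the scheme to monotone separable rewards in combinatorial bandits, with a number of tests that is inverse quadratic in their gap parameter. The closely related estimator of Banzhaf values in [14] has the same dependence. Group testing methods apply when the outcome depends only on the relevant items [4, 9], but a separable score may depend on every feature.

The closest precedent for our rates concerns *additive* scores, for which they follow from the Count-Min sketch [5] and CountSketch [3]. We borrow the hashing step of those methods. Their analysis estimates a fixed weight for each feature, and a nonlinear score has no such weights.

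**Our technical contributions** We keep the hypothesis of [15] and change the test design and the identification algorithm.

1. *An instance-dependent bound.* One scheme, which only compares scores, succeeds with $\min\{32/C^2,\,O(K)\}\log(d(N-d)/\delta)$ tests (Theorem 2.3). It never needs more tests than (1).
2. *A linear dependence on $1/C$.* For nondecreasing scores, about $(240/C)\log(d(N-d)/\delta)$ tests suffice (Theorem 2.5).
3. *Matching lower bounds.* The order $\min\{K,C^{-2}\}\log N$ is necessary, and so is $C^{-1}\log N$ for nondecreasing scores (Theorems 3.1 and 3.2). This holds even with a single relevant feature.

The design lets many tests share one random base set, so that the effect of the base cancels in comparisons. Perturbing a random base point is familiar from factor screening [10]. The limited variation of a monotone function along a chain has been used to estimate influences [13].

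## 2 Parallel Feature Selection

**The general setting** Throughout, $N\ge4$, $1\le d<N$, $C\in(0,1]$ and $\delta\in(0,1)$. Logarithms are natural, and
$$L:=\log\big(d(N-d)/\delta\big)>\log 3 .$$
A *PFS scheme* uses a random seed to draw tests $T_1,\dots,T_t\subseteq[N]$, which form the rows of a binary matrix $\mathbf A$. It then computes its output from the seed and the scores $s(T_i)$.

**Test design and feature identification** A *block* of $m\ge2$ tests is drawn as follows.

1. Pick $\theta$ uniformly from $[0,1/3]$. Form a base set $B$ by including each feature independently with probability $\theta$.
2. Independently, pick a uniformly random map $h:[N]\to[m]$.
3. Test the $m$ sets $B\cup h^{-1}(i)$, $i\in[m]$.

Let $y(j)$ be the score of test number $h(j)$. The *vote* of the block on a pair of features is
$$\xi(j,j'):=\mathbf 1[j,j'\notin B]\cdot\operatorname{sgn}\big(y(j)-y(j')\big).$$

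Given a budget $t$, set $r=\lceil113L\rceil$ and $m=\lfloor t/(2r)\rfloor$. Draw $r$ independent blocks, and let $W(j,j')$ be the sum of their votes. If $m<2$, draw no blocks and put $W=0$.

In addition, draw $\lceil t/2\rceil$ independent *uniform tests*, each a uniformly random subset of $[N]$. For a pair $(j,j')$, list the uniform tests that contain $j$ but not $j'$, and those that contain $j'$ but not $j$. Pair the two lists in order until one runs out. Let $U(j,j')$ be the sum, over these pairs, of the sign of the first score minus the second.

We say that $j$ *beats* $j'$ if $W(j,j')>r/5$, or if $|W(j,j')|\le r/5$ and $U(j,j')>0$. Remaining ties go to the smaller index. The *rank* $\rho(j)$ is the number of features that $j$ beats. The output is the set of $d$ features of highest rank.

**The scoring function** Our only assumption is the following one.

**Definition 2.1** (Separable scoring function [15])**.** A function $s:2^{[N]}\to[0,1]$ is *$C$-separable* if $s(T\cup\{f\})-s(T\cup\{g\})\ge C$ whenever $f\in F$, $g\notin F$ and $T\subseteq[N]\setminus\{f,g\}$.

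Write $D_js(T)=s(T\cup\{j\})-s(T\setminus\{j\})$ and $\psi(x)=\min\{1,x^2/C^2\}$. Let $\mathbf T_u$ be a random set that contains each feature independently with probability $u$.

**Definition 2.2** (Effective number of features)**.** Put
$$J(u):=\sum_{j=1}^N\mathbb E\,\psi\big(D_js(\mathbf T_u)\big),\qquad K(s):=\int_0^1J(u)\,du .$$

Equivalently, insert the features in a uniformly random order and add up $\psi$ of the successive changes in the score. The expected total is $K(s)$. To see this, give the features independent uniform arrival times in $[0,1]$. Each feature counts at most once, however large its effect, and an effect smaller than $C$ counts only quadratically.

Our main theorem follows. All proofs are in the supplementary material.

**Theorem 2.3.** *Let $s$ be $C$-separable, and run the scheme above with budget*
$$t\ \ge\ \min\Big\{\frac{32}{C^2},\ c_0K(s)\Big\}\,\log\frac{d(N-d)}{\delta},\tag{2}$$
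*where $c_0$ is an absolute constant. Then, with probability at least $1-\delta$, we have $\rho(f)>\rho(g)$ for all $f\in F$ and $g\notin F$.*

The proof gives $c_0=5\cdot10^5$, which we have not optimized. Theorem 2.5 gives a much smaller constant in the main case of interest.

**Sufficient conditions for a small effective number of features** Call $s$ *nondecreasing* if $T\subseteq T'$ implies $s(T)\le s(T')$. This condition does not refer to $F$, so it differs from the notion called monotone in [15].

**Proposition 2.4.** *Let $s$ be $C$-separable.*

*(a) $K(s)\ge\frac12\min\{d,N-d\}$.*

*(b) If $s=s_1-s_2$, where $s_1,s_2$ are nondecreasing and their ranges lie in intervals of total length $V$, then $K(s)\le V/C$. In particular, $K(s)\le1/C$ for nondecreasing $s$.*

*(c) If $|D_gs|\le\gamma_g$ for each $g\notin F$, then $K(s)\le d+C^{-2}\sum_{g\notin F}\gamma_g^2$.*

**Scoring functions for filters and wrappers** Mutual information, the Kullback–Leibler divergence and all other $f$-divergences are nondecreasing in $T$, by the data processing inequality. The negative of the minimum risk under any loss is also nondecreasing, because a classifier may ignore features. Affine normalization to $[0,1]$ preserves the property. For such scores the blocks alone suffice.

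**Theorem 2.5.** *Let $s$ be nondecreasing and $C$-separable. Draw $\lceil 8L\rceil$ blocks of $\lceil30/C\rceil$ tests each, and let $j$ beat $j'$ when $W(j,j')>0$. With probability at least $1-\delta$, the $d$ features of highest rank are exactly $F$.*

This uses at most $279L/C$ tests, which is fewer than (1) whenever $C\le1/9$. That condition is automatic if $9\le d\le N-9$. When $C$ has order $1/d$, we obtain the group testing rate $O(d\log(N/\delta))$.

The proof of (1) uses only the gap averaged over a random $T$, and no such argument can give Theorem 2.5. For example, the majority function of the $d$ relevant features is nondecreasing and has average gap of order $d^{-1/2}$. Its scores are single bits, so it requires $\Omega(d\log(N/d))$ tests.

**Stability and robustness** Both schemes only compare scores. Their output is therefore unchanged if $s$ is observed through an unknown strictly increasing function. They also tolerate estimation error.

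**Corollary 2.6.** *Suppose each observed score differs from $s$ by at most $C/4$, with errors that may depend arbitrarily on the design. Then Theorem 2.3 holds with four times the bound (2), and Theorem 2.5 holds with blocks of $\lceil 60/C\rceil$ tests.*

## 3 Lower bounds

In this section a scheme may know every parameter, sees exact real-valued scores, and has unlimited computing power.

**Theorem 3.1.** *There is an absolute constant $c_1$ with the following property. Let $d\le1/(c_1C)$ and $\kappa\ge c_1d$. Put $\kappa_*=\min\{\kappa,C^{-2}\}$, and suppose $N\ge c_1\kappa_*\log N$. If a PFS scheme outputs $F$ with probability at least $2/3$ for every $C$-separable $s$ with $K(s)\le\kappa$, then*
$$t\ \ge\ \frac{\kappa_*}{c_1}\,\log\frac N{\kappa_*}.$$

The scores used to prove Theorem 3.1 are not nondecreasing, so the optimality of Theorem 2.5 needs a separate statement.

**Theorem 3.2.** *Let $d\le1/(5C)$ and $N\ge2^{12}/C$. Suppose a PFS scheme outputs $F$ with probability at least $2/3$ for every $C$-separable score of the form $s(T)=\sum_{j\in T}w_j$ with all $w_j\ge0$. Then*
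$$t\ \ge\ \frac{\log(NC)}{160\,C}.$$

Each of these scores is the Kullback–Leibler score of a naive Bayes model: given the label $y\in\{0,1\}$, let feature $j$ have law $\mathcal N(y\sqrt{2w_j},1)$. Combining the upper and lower bounds gives the following.

**Corollary 3.3.** *Fix $\eta,b>0$. Let $N$ be sufficiently large, $N^{-b}\le\delta\le1/3$ and $d\le1/(c_1C)$. Up to factors depending only on $\eta$ and $b$, the least number of parallel tests that identifies $F$ with probability $1-\delta$ is*

- *$\min\{\kappa,C^{-2}\}\log N$ for the class of $C$-separable scores with $K(s)\le\kappa$, provided $\kappa\ge c_1d$ and $\min\{\kappa,C^{-2}\}\le N^{1-\eta}$;*
- *$C^{-1}\log N$ for the class of nondecreasing $C$-separable scores, provided $C^{-1}\le N^{1-\eta}$.*

The upper bounds hold for all parameter values. We do not claim optimality outside the stated ranges.

# Supplementary Material

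## A Missing proofs from Section 2

### A.1 Proof of Proposition 2.4

*Proof.* (a) Fix $f\in F$ and $g\notin F$, and let $\tau$ be the transposition of $f$ and $g$. For any $T$, put $T^-=T\setminus\{f,g\}$. Checking the cases $g\in T$ and $g\notin T$ gives
$$D_fs(T)-D_gs(\tau T)=s(T^-\cup\{f\})-s(T^-\cup\{g\})\ge C .$$
If $x-x'\ge C$, then $\psi(x)+\psi(x')\ge1/2$. Since $\tau\mathbf T_u$ has the law of $\mathbf T_u$, the features $f$ and $g$ together contribute at least $1/2$ to $J(u)$. Now sum over $\min\{d,N-d\}$ disjoint pairs.

(b) We have $\psi(x)\le|x|/C$. Along any insertion order, the absolute changes in $s$ sum to at most $V$.

(c) Use $\psi\le1$ for relevant features and $\psi(x)\le x^2/C^2$ for the others. □

### A.2 On comparing two features

Fix $f\in F$ and $g\notin F$. Let $O=[N]\setminus\{f,g\}$, and put $\varphi(T)=s(T\cup\{g\})$ for $T\subseteq O$. By separability, $s(T\cup\{f\})\ge\varphi(T)+C$. In particular, $\varphi$ takes values in $[0,1-C]$.

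**Lemma A.1.** *For a block of $m\ge2$ tests, the expected vote $\alpha=\mathbb E\,\xi(f,g)$ satisfies:*

*(i) $\alpha\ge0$;*

*(ii) $\alpha\ge\frac12-316K(s)/m$;*

*(iii) $\alpha\ge\frac{19}{27}-\frac6{mC}$ if $s$ is nondecreasing.*

*Proof.* Let $q=1/m$. The vote vanishes unless $f,g\notin B$ and $h(f)\ne h(g)$. Given $\theta$, this event has probability $(1-q)(1-\theta)^2$. Condition on it, on $\theta$, and on the values $h(f),h(g)$. Define
$$R=O\cap h^{-1}(h(f)),\qquad R'=O\cap h^{-1}(h(g)),$$
$$Z=\varphi(B\cup R),\qquad Z'=\varphi(B\cup R').$$
Then
$$y(f)-y(g)\ \ge\ Z-Z'+C,\tag{3}$$
so the vote is $+1$ unless $Z'-Z\ge C$.

Let $\beta(\theta)$ be the conditional probability that $|Z-Z'|\ge C$. Given $B$, the pair $(R,R')$ is exchangeable, so the event $Z'-Z\ge C$ has conditional probability $\beta(\theta)/2$. Therefore
$$\alpha\ \ge\ 3(1-q)\int_0^{1/3}(1-\theta)^2\big(1-\beta(\theta)\big)\,d\theta .\tag{4}$$
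The integrand is nonnegative, which proves (i).

For (ii), we use the standard Fourier embedding of the Gaussian kernel to cap the contribution of any one feature. Let $\omega\sim\mathcal N(0,2/C^2)$, and let $\Phi(z)$ be the element $\omega\mapsto e^{i\omega z}/\sqrt2$ of the corresponding $L^2$ space. Then
$$\|\Phi(z)-\Phi(z')\|^2=1-e^{-(z-z')^2/C^2}.$$
This quantity is at most $\psi(z-z')$, and it is at least $1-1/e$ when $|z-z'|\ge C$.

Write $\operatorname{Var}$ for the expected squared distance from the mean. Given $B$, the variables $Z$ and $Z'$ have the same law. Hence
$$(1-1/e)\,\beta(\theta)\le\mathbb E\|\Phi(Z)-\Phi(Z')\|^2\le4\,\mathbb E\operatorname{Var}\big(\Phi(Z)\mid B\big).$$

The Efron–Stein inequality [8, 2] states that a real function $\chi$ of independent Bernoulli$(q)$ bits satisfies $\operatorname{Var}\chi\le q(1-q)\sum_j\mathbb E(D_j\chi)^2$. The membership indicators of $R$ are such bits, and they are independent of $B$. Apply the inequality to the real and imaginary parts of $\Phi(Z)$ for each $\omega$, and integrate over $\omega$. This gives
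$$\operatorname{Var}\big(\Phi(Z)\mid B\big)\le q(1-q)\sum_{j\in O\setminus B}\mathbb E\big[\psi(D_j\varphi(B\cup R))\mid B\big].$$

Put $u=\theta+(1-\theta)q$, so that $1-u=(1-\theta)(1-q)$. The set $B\cup R$ contains each element of $O$ independently with probability $u$. Also, $D_j\varphi(B\cup R)$ is independent of the event $j\notin B$. Averaging over $B$ therefore gives
$$\mathbb E\operatorname{Var}\big(\Phi(Z)\mid B\big)\le q(1-u)\sum_{j\in O}\mathbb E\big[\psi(D_js(\mathbf T_u))\mid g\in\mathbf T_u,\ f\notin\mathbf T_u\big]\le\frac{qJ(u)}u .$$
The last step holds because the conditioning event has probability $u(1-u)$. Since $4/(1-1/e)<7$ and $u\ge\theta$, we obtain $\beta(\theta)\le7qJ(u)/\theta$.

Now restrict the integral in (4) to $\theta\ge1/15$. We have $3\int_{1/15}^{1/3}(1-\theta)^2d\theta=1744/3375>1/2$ and $du=(1-q)\,d\theta$. Thus
$$\alpha\ge\frac{1-q}2-315\,q\int_0^1J(u)\,du\ge\frac12-316\,qK(s),$$
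where we used $K(s)\ge1/2$. This proves (ii).

For (iii), let $\mu(x)=\mathbb E\,\varphi(\mathbf T_x\cap O)$. This function is nondecreasing and takes values in $[0,1-C]$. Both $Z$ and $Z'$ are at least $\varphi(B)$, and $u\le\theta+q\le1$. By Markov's inequality,
$$\frac{\beta(\theta)}2\le\mathbb P\big[Z'-\varphi(B)\ge C\big]\le\frac{\mu(\theta+q)-\mu(\theta)}C .$$
Moreover,
$$\int_0^{1/3}\big(\mu(\theta+q)-\mu(\theta)\big)\,d\theta=\int_{1/3}^{1/3+q}\mu-\int_0^q\mu\ \le\ q(1-C).$$
Substituting into (4) gives $\alpha\ge\frac{19}{27}(1-q)-6q(1-C)/C\ge\frac{19}{27}-6q/C$. □

**Lemma A.2.** *With $t'$ uniform tests, $\mathbb P[U(f,g)\le0]\le2e^{-t'C^2/8}$.*

*Proof.* Condition on which tests contain $f$ and which contain $g$. Let $\nu$ be the number of pairs. In each pair, the score difference is at least $Z-Z'+C$, where $Z$ and $Z'$ are independent copies of $\varphi(\mathbf T_{1/2}\cap O)$. Different pairs are independent.

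The interval $[0,1-C]$ is covered by $\lfloor1/C\rfloor$ disjoint half-open intervals of length $C$. By Cauchy–Schwarz, $Z$ and $Z'$ fall in the same interval with probability at least $C$. By symmetry, $\mathbb P[Z-Z'+C>0]\ge(1+C)/2$.

So $U(f,g)$ dominates a sum of $\nu$ independent signs of mean $C$. Chernoff's bound gives $\mathbb P[U(f,g)\le0\mid\nu]\le\lambda^\nu$, where $\lambda=\sqrt{1-C^2}\le1-C^2/2$. Since $\nu$ is the minimum of two Binomial$(t',1/4)$ variables,
$$\mathbb E\lambda^\nu\le2\Big(1-\frac{1-\lambda}4\Big)^{t'}\le2e^{-t'C^2/8}.\qquad\square$$

### A.3 Proof of Theorem 2.3, Theorem 2.5 and Corollary 2.6

If every $f\in F$ beats every $g\notin F$, then $\rho(f)\ge N-d>\rho(g)$. By the union bound, it suffices to show that a fixed $f$ fails to beat a fixed $g$ with probability at most $e^{-L}$. The $r$ votes are independent and lie in $[-1,1]$, so Hoeffding's inequality gives
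$$\mathbb P\big[W(f,g)\le r(\alpha-x)\big]\le e^{-rx^2/2}\qquad(x\ge0).\tag{5}$$

*Proof of Theorem 2.3.* First suppose $t\ge32L/C^2$. Failure requires $W(f,g)<-r/5$ or $U(f,g)\le0$. By Lemma A.1(i), (5) and Lemma A.2, its probability is at most
$$e^{-r/50}+2e^{-2L}\le3e^{-2L}\le e^{-L}.$$

Now suppose $t\ge5\cdot10^5K(s)L$. Since $r\le114L$ and $K(s)\ge1/2$, we have $m\ge2192K(s)-1\ge6\cdot316K(s)$. Lemma A.1(ii) gives $\alpha\ge1/3$. Failure requires $W(f,g)\le r/5$, which by (5) has probability at most $e^{-2r/225}\le e^{-L}$. □

*Proof of Theorem 2.5.* Lemma A.1(iii) gives $\alpha\ge19/27-1/5>1/2$. With $r=\lceil8L\rceil$, (5) gives $\mathbb P[W(f,g)\le0]\le e^{-r/8}\le e^{-L}$. □

*Proof of Corollary 2.6.* In (3) and in Lemma A.2, the observed difference is now at least $Z-Z'+C/2$. Each such comparison is therefore bounded below by the variable that equals $+1$ if $Z-Z'+C/2>0$ and $-1$ otherwise. These variables depend only on the design and the true score. They are exactly the variables analyzed above, with $C/2$ in place of $C$. That replacement multiplies each of $C^{-2}$ and $K(s)$ by at most four. □

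## B Missing proofs from Section 3

We use Fano's inequality and the chain rule [6]. We also use the standard bound
$$I(X;Y\mid Z)\le\mathbb E\,\mathrm{KL}\big(P_{Y\mid X,Z}\,\|\,Q_{Y\mid Z}\big),\tag{6}$$
which holds for every reference law $Q$.

Finally, we need a form of Han's inequality. Let $X_1,\dots,X_k$ be independent, and let $S$ be a uniform $\ell$-subset of $[k]$ that is independent of $(X,Y)$. Then
$$I(X_S;Y\mid S)\le\frac\ell k\,I(X;Y).\tag{7}$$
Indeed, for fixed $S$, the chain rule and independence give $I(X_S;Y)\le\sum_{i\in S}I(X_i;Y,X_1,\dots,X_{i-1})$. Equality holds for $S=[k]$. Averaging over $S$ gives (7).

### B.1 On hiding the relevant features

Both hard scores are built by adding two functions. Each function favors its own set of $k$ features, and $F$ is the intersection of the two sets. The conditioning that makes the two sets independent follows the information-theoretic treatment of set disjointness [1].

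Given $k\ge d$, let $n$ be the largest even integer with $kn\le N$. Label $kn$ features by pairs $(i,x)\in[k]\times[n]$, and call $\{i\}\times[n]$ *group $i$*. The other features will not affect the score. Let $S$ be a uniform $d$-subset of $[k]$. Independently for each $i\in[k]$:

- choose a uniform subset $P_i\subset[n]$ of size $n/2$, and a uniform $X_i\in P_i$;
- put $X_i'=X_i$ if $i\in S$, and otherwise choose $X_i'$ uniformly from $[n]\setminus P_i$.

The relevant set is $F=\{(i,X_i):i\in S\}$. The instance is drawn independently of the scheme's seed. Let $\Omega$ consist of the seed, the set $S$, and, in Section B.3, a random chain of sets ending in $S$. The choices above depend on $\Omega$ only through $S$.

**Lemma B.1.** *Let $Y$ be computed from $(X,\Omega)$ and fresh randomness. Let $Y'$ be computed by the same rule from $(X',\Omega)$ and independent fresh randomness. Suppose that $(Y,Y')$ determines the test scores, that $n\ge2^{12}$, and that*
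$$I(X_S;Y\mid\Omega,P)\le2td/k.\tag{8}$$
*If the scheme outputs $F$ with probability at least $1/2$, then $t\ge\frac k{16}\log n$.*

*Proof.* Let $P_{-S}=(P_i)_{i\notin S}$. Given $(\Omega,P_{-S})$, the vector $X_S$ is uniform on $n^d$ values. Given $X_S$ as well, $Y$ and $Y'$ are independent. Complementing the sets in $P_{-S}$ exchanges the roles of $Y$ and $Y'$. Fano's inequality therefore gives
$$\frac d2\log n-\log2\le I(X_S;Y,Y'\mid\Omega,P_{-S})\le2I(X_S;Y\mid\Omega,P_{-S}).$$
By the chain rule,
$$I(X_S;Y\mid\Omega,P_{-S})\le I(X_S;P_S\mid\Omega,P_{-S})+I(X_S;Y\mid\Omega,P)\le d\log2+\frac{2td}k .$$
Hence $4t/k\ge\frac12\log n-3\log2\ge\frac14\log n$. □

### B.2 Proof of Theorem 3.2

*Proof.* Take $k=\lfloor1/(5C)\rfloor$. Then $k\ge d$, $k\ge1/(10C)$ and $n\ge NC\ge2^{12}$.

We use the geometrically decreasing layers of Do Ba et al. [7]. Let $e(X)\in\mathbb R^N$ be the indicator vector of $\{(i,X_i):i\in[k]\}$. For fresh independent uniform $X^{(1)},X^{(2)},\ldots\in[n]^k$, put
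$$v_\ell=e(X)+\sum_{l=1}^{\ell}5^{-l}e(X^{(l)}),\qquad H_\ell=H(\mathbf Av_\ell\mid\text{seed}),\qquad H_{-1}=0 .$$
For $\ell\ge1$, the vector $v_\ell-e(X)$ is a scaled copy of $v_{\ell-1}$ and is independent of $X$. So for every $\ell\ge0$,
$$I(X;\mathbf Av_\ell\mid\text{seed})=H_\ell-H_{\ell-1}.$$
Each entry of $5^\ell\mathbf Av_\ell$ is a nonnegative integer smaller than $k5^{\ell+1}$. Thus $H_\ell\le t(\log k+(\ell+1)\log5)$. Since $\log5<2$, some $\ell$ satisfies $H_\ell-H_{\ell-1}\le2t$. Fix such an $\ell$. It depends on the scheme but not on the value of the seed.

Let $v=v_\ell$ and $Y=\mathbf Av$. Given $X$ and the seed, $Y$ is independent of $P$. Applying (7) conditionally on the seed and $P$ gives
$$I(X_S;Y\mid\Omega,P)\le\frac dk\,I(X;Y\mid\text{seed},P)\le\frac dk\,I(X;Y\mid\text{seed})\le\frac{2td}k .$$

Build $v'$ from $X'$ in the same way, and use the weights $w=2C(v+v')$. In each of $v$ and $v'$, the added layers have total mass at most $1/4$ per group. Hence relevant features have weight at least $4C$, irrelevant features have weight at most $3C$, and the total weight is at most $5Ck\le1$. The score is therefore $C$-separable with values in $[0,1]$. Lemma B.1 gives $t\ge\frac k{16}\log n\ge\log(NC)/(160C)$. □

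### B.3 Proof of Theorem 3.1

An additive score in $[0,1]$ has room for only $O(1/C)$ features of weight $C$, and we need up to order $C^{-2}$ of them. We keep the score bounded by clipping it in stages. Later stages involve fewer groups and so reveal more about $F$, but they affect far fewer tests. Gaussian noise limits the information in each real value, as in [12].

*Proof.* **Parameters.** Let $\Gamma=1/(24C)$. Let $\Lambda\ge32$ be an absolute constant, fixed at the end of the proof. We take $c_1$ sufficiently large in terms of $\Lambda$. Let $k=8^Md$, where $M$ is the largest integer for which
$$k\le\min\{\kappa/400,\ \Gamma^2/\Lambda\}.$$
For large $c_1$, the hypotheses give
$$M\ge1,\qquad d\le\Gamma,\qquad k\ge16\kappa_*/c_1,\qquad n\ge N/\kappa_*\ge c_1\log N\ge2^{12}.$$

**The score.** Draw a chain $[k]=S_0\supset S_1\supset\dots\supset S_M=S$, where $S_a$ is a uniform subset of $S_{a-1}$ of size $k_a=k/8^a$. For $0\le a\le M$, define $v_a\in\mathbb R^N$ by
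$$v_a(i,x)=\mathbf 1[X_i=x]-\frac1n+z_a(i,x)\qquad(i\in S_a,\ x\in[n]),$$
with all other coordinates zero. For $a<M$, the $z_a(i,x)$ are fresh independent $\mathcal N(0,1/n)$ variables. We set $z_M=0$. Write $v_a(T)=\sum_{j\in T}v_a(j)$.

Let $b_a=2^{-a}\Gamma$ for $1\le a<M$, and let $b_M=\Gamma$. Put $o_0=0$ and $o_a=b_1+\dots+b_a\le2\Gamma$. Define
$$G_0(T)=v_0(T),\qquad G_a(T)=\operatorname{median}\big\{v_a(T)-o_a,\ G_{a-1}(T),\ v_a(T)+o_a\big\}.$$
Thus $|G_a(T)-v_a(T)|\le o_a$ for all $a$ and $T$. Build $v_a'$ and $G_a'$ from $X'$, with the same chain and independent noise. The score is
$$s(T)=\tfrac12+2C\big(G_M(T)+G_M'(T)\big).$$

**The score lies in the class with probability at least $4/5$.** We have $|v_M(T)|\le d\le\Gamma$, so $|G_M(T)|\le3\Gamma$. Hence $s$ always takes values in $[0,1]$.

As a function of $(v_0(T),\dots,v_M(T))$, the value $G_M(T)$ is nondecreasing in each argument. Adding a constant to all the arguments adds that constant to $G_M(T)$. It follows that
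$$\min_av_a(j)\le D_jG_M(T)\le\max_av_a(j).\tag{9}$$

There are at most $3N$ Gaussian variables in the two copies. All of them are at most $1/16$ in absolute value, except with probability $6Ne^{-n/512}\le1/10$. In that case (9) gives $D_f(G_M+G'_M)\ge7/4$ for $f\in F$. An irrelevant feature $g$ is chosen by at most one of $X$ and $X'$, so $D_g(G_M+G_M')\le9/8$. The difference exceeds $1/2$, and so $s$ is $C$-separable.

Inequality (9) also gives
$$K(s)\le8\sum_{a=0}^M\big(\|v_a\|^2+\|v_a'\|^2\big).$$
Since $\mathbb E\|v_a\|^2\le2k_a$, the right side has mean at most $40k$. By Markov's inequality, $K(s)\le400k\le\kappa$ with probability at least $9/10$.

The scheme therefore outputs $F$ with probability at least $\frac45\cdot\frac23>\frac12$. Let $Y_a=(G_a(T_i))_{i\le t}$. It remains to verify (8) for $Y=Y_M$.

**A recursion for the information.** Put
$$\mathcal I_a=I(X_{S_a};Y_a\mid\Omega,P),\qquad\Delta_a=I(X;Y_a\mid Y_{a-1},\Omega,P).$$
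Given the seed, $P$ and $S_0,\dots,S_{a-1}$, the pair $(X,Y_{a-1})$ is independent of the rest of the chain. By the chain rule and (7),
$$\mathcal I_a\le I(X_{S_a};Y_{a-1}\mid\Omega,P)+\Delta_a\le\tfrac18\,\mathcal I_{a-1}+\Delta_a.\tag{10}$$

Let $\mathbf A_a$ be $\mathbf A$ with all columns outside the groups in $S_a$ set to zero. Let $\Pi_a$ be the orthogonal projection onto its row space. Given $\Omega$, the vector $v_a-z_a$ has mean zero and covariance at most $\mathrm{Id}/n$. Hence
$$\mathbb E\|\Pi_a(v_a-z_a)\|^2\le t/n,\qquad\mathbb E\|\Pi_av_a\|^2\le2t/n.\tag{11}$$
Given $\Omega$, the vector $Y_0$ is a function of $\Pi_0v_0$. Apply (6) with the law of $\Pi_0z_0$ as the reference. This gives
$$\mathcal I_0\le\frac n2\,\mathbb E\|\Pi_0(v_0-z_0)\|^2\le\frac t2.$$

**Each stage changes few tests.** Fix $a\ge1$, and let $\sigma_i\in\{-1,0,1\}$ be the sign of $G_a(T_i)-G_{a-1}(T_i)$. If $\sigma_i\ne0$, then $|G_{a-1}(T_i)-v_a(T_i)|>o_a$, and hence
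$$|v_{a-1}(T_i)-v_a(T_i)|>b_a.$$
Given $\Omega$, this difference is a sum of independent centered terms. One is Gaussian, with variance at most $k_{a-1}+k_a$. There are at most $k_{a-1}$ others, each lying in an interval of length one. The sum is sub-Gaussian with variance proxy at most $2k_{a-1}$. Therefore
$$\mathbb P[\sigma_i\ne0]\le2\exp\Big(-\frac{b_a^2}{4k_{a-1}}\Big)\le2\exp\Big(-\frac{\Lambda2^a}{32}\Big)=:\varepsilon_a\le\frac12 .\tag{12}$$

**The cost of a stage $a<M$.** Write $\varepsilon=\varepsilon_a$. Let $E_\sigma$ be the span of the rows of $\mathbf A_a$ with $\sigma_i\ne0$, and let $\zeta$ be the projection of $v_a$ onto $E_\sigma$. Given $(Y_{a-1},\Omega)$, the pair $(\sigma,\zeta)$ determines $Y_a$.

Condition on $(X,Y_{a-1},\Omega,P)$. This does not change the law of $z_a$. For a fixed pattern $\sigma^*$ and a measurable set $\mathcal B\subseteq E_{\sigma^*}$, the event $\{\sigma=\sigma^*,\ \zeta\in\mathcal B\}$ implies that the projection of $v_a$ onto $E_{\sigma^*}$ lies in $\mathcal B$. That projection is Gaussian with covariance $\mathrm{Id}/n$ on $E_{\sigma^*}$. So the conditional density of $(\sigma,\zeta)$ is at most $(n/2\pi)^{\dim E_\sigma/2}$.

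Apply (6) to $(\sigma,\zeta)$ with the following reference law. The $\sigma_i$ are independent, and equal $0,1,-1$ with probabilities $1-\varepsilon,\varepsilon/2,\varepsilon/2$. Given $\sigma$, the vector $\zeta$ is centered Gaussian on $E_\sigma$ with covariance $\mathrm{Id}/(\varepsilon n)$. If $|\sigma|$ denotes the number of nonzero entries, the logarithm of the density ratio is at most
$$|\sigma|\log\frac2\varepsilon+t\log\frac1{1-\varepsilon}+\frac{|\sigma|}2\log\frac1\varepsilon+\frac{\varepsilon n}2\|\zeta\|^2 .$$
By (12), $\mathbb E|\sigma|\le\varepsilon t$. Also $\|\zeta\|\le\|\Pi_av_a\|$, so (11) applies. We obtain
$$\Delta_a\le t\varepsilon\Big(3+\log2+\frac32\log\frac1\varepsilon\Big)\le5t\sqrt{\varepsilon_a}.$$

**The cost of stage $M$.** Given $(Y_{M-1},\Omega)$, the vector $Y_M$ is determined by $\sigma$ and by the counts $|T_i\cap F|$ for the tests with $\sigma_i\ne0$. Let $p_i=\mathbb P[\sigma_i\ne0]$. The binary entropy of $p$ is at most $2\sqrt p$, so
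$$\Delta_M\le\sum_{i=1}^t\big(2\sqrt{p_i}+p_i\log(2d+2)\big).$$
We have $p_i\le\varepsilon_M$. Since $b_M=\Gamma\ge d$ and $k_{M-1}=8d$, the first inequality of (12) also gives $p_i\le2e^{-d/32}$. Thus $\sqrt{p_i}\log(2d+2)$ is bounded by an absolute constant. Consequently $\Delta_a\le ct\sqrt{\varepsilon_a}$ for all $1\le a\le M$, where $c$ is an absolute constant that does not depend on $\Lambda$.

**Conclusion.** Iterating (10) gives
$$\frac kd\,\mathcal I_M=8^M\mathcal I_M\le\frac t2+\sqrt2\,ct\sum_{a\ge1}8^ae^{-\Lambda2^a/64}.$$
Fix $\Lambda$ large enough that the right side is at most $2t$. Then (8) holds, and Lemma B.1 yields
$$t\ge\frac k{16}\log n\ge\frac{\kappa_*}{c_1}\log\frac N{\kappa_*}.\qquad\square$$
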